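# The Price of Unknown Kernels in Finite-Time Control of Volterra Hyperbolic PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backstepping brings a transport PDE with a known Volterra-series source to rest in one transport time, locally if the source is nonlinear. We ask what remains of this property when the kernels are unknown. We allow any deterministic causal controller with noise-free access to the full state.

For linear plants with a known bound on the kernel, the minimal time is exactly two transport times. One probing input determines the whole kernel during the first, from any nonzero $L^2$ initial state.

For quadratic plants, no amount of time suffices. For a dense set of initial states, every controller has a plant, with an arbitrarily small $C^\infty$ kernel, on which the state never vanishes and no finite record determines the kernel. If that trajectory respects an overshoot bound, it decays at most doubly exponentially. From small initial states, the zero input already achieves a rate of this order.

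## I. Introduction

For plants with finitely many unknown constants, regulation-triggered identification learns all that the controller needs in finite time, after which the loop behaves as if the model were known [9]–[11]. This paper asks whether the same can happen for a hyperbolic PDE whose unknowns are the kernels of a Volterra series.

For this class the known-model behavior is *extinction*: the state is exactly zero after one transport time. This holds globally for linear plants [4] and locally for nonlinear ones [2]. Truncating the nonlinear feedback leaves superexponential decay [3]. Minimal times for known linear hyperbolic systems are surveyed in [5].

Adaptive designs for unknown functional coefficients give asymptotic regulation. They are available for linear plants [6]–[8], and Krstic [1] has recently given a local one for the full Volterra class. In the quadratic example of [1], the estimates freeze short of the true kernel, which is attributed there to the loss of excitation. One might therefore expect that a controller which probes first and regulates afterwards recovers extinction. We show that this is true for linear plants and false for quadratic ones.

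The theory of identification does not settle the question. Finite-dimensional analytic systems have universal inputs [12], [13], and linear convolution systems can be identified with sufficiently nonsmooth inputs [14]. López-Montero [15] constructs inputs whose trajectories span an infinite-dimensional state space. That construction requires an analytic semigroup, which excludes transport.

Lower bounds against all causal controllers appear in the work of Xie and Guo [16] and, recently, Ho [17], for scalar discrete-time plants with disturbances. We borrow from [16] the idea of building the plant along the trajectory that it generates. A Lipschitz function can be redefined away from the points already visited. A quadratic form cannot be changed locally, and our modifications must vanish exactly on a continuum of past states shaped by the controller.

We make three contributions.

1. For linear plants with a known kernel bound, we give an explicit probing input that determines the kernel at time 1 and leads to extinction at time 2. No controller guarantees an earlier time (Theorem 1).
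2. For small smooth quadratic kernels and a dense set of initial states, no deterministic controller guarantees either extinction or identification in finite time, even if that time may depend on the plant (Theorem 2(a),(c)).
3. For suitable arbitrarily small initial states, and under an overshoot bound, the best guaranteed decay on this quadratic class is doubly exponential (Theorem 2(b),(d)).

To our knowledge, neither a minimal time nor a lower bound on the state was previously known for these plants with unknown kernels.

The negative result does not follow from a count of variables. If the signal traveling through the plant is real-analytic and its translates are dense, as for Birkhoff's universal function [23], analytic continuation recovers a quadratic form from an arbitrarily short record. The obstruction is that the plant lies inside the loop. It can add faint tones downstream of the actuator, and their intermodulation lets it hide the next change of its kernel.

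*Notation.* The norm $\|\cdot\|$ is that of $L^2(0,1)$. A hat denotes the Fourier transform, $\hat g(\omega)=\int g(t)e^{-i\omega t}dt$. Functions given on an interval are extended by zero.

Section II defines the plants and controllers, Section III gives the linear design, and Section IV states the theorems. Sections V–VI prove Theorem 1. Sections VII–IX, which are independent of them, prove Theorem 2. Section X concludes.

## II. Plants, Standing Assumption, and Controllers

The plant of [1] is

$$u_t=u_x+F[u],\qquad u(1,t)=U(t),\qquad u(\cdot,0)=u_0\in L^2(0,1),\tag{1}$$

$$F[u](x,t)=\sum_{n\ge1}\int_{0\le\xi_n\le\dots\le\xi_1\le x}f_n(x,\xi)\prod_{j=1}^nu(\xi_j,t)\,d\xi .\tag{2}$$

**Assumption 1 (Kernel bound of [1]).** For known constants $D_f,\rho_f>0$,

$$\|f_n\|_\infty\le n!\,D_f/\rho_f^{\,n-1},\qquad n\ge1.\tag{3}$$

For $U\in L^2_{\rm loc}[0,\infty)$, set $v(s)=u_0(s)$ if $s<1$ and $v(s)=U(s-1)$ if $s>1$. A solution is a function $u\in C([0,\infty);L^2(0,1))$ satisfying

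$$u(x,t)=v(t+x)+\int_x^{\min(1,x+t)}F[u](z,t+x-z)\,dz.\tag{4}$$

We use two subclasses. The *linear class* $\mathcal L$ consists of the plants with $\|f_1\|_\infty\le D_f$ and $f_n=0$ for $n\ge2$. The *quadratic class* $\mathcal P_\rho$ consists of the plants

$$F[u](x,t)=\iint q(x,\xi_1,\xi_2)\,u(\xi_1,t)\,u(\xi_2,t)\,d\xi_1d\xi_2,\tag{5}$$

where $q\in C^\infty(\mathbb R^3)$ is real and

$$\operatorname{supp}q\subset[\tfrac58,\tfrac34]\times[0,\tfrac12]^2,\qquad \|\partial^\alpha q\|_\infty\le\rho\,e^{|\alpha|^2}\quad\text{for every multi-index }\alpha.\tag{6}$$

Here $f_2(x,\xi_1,\xi_2)=q(x,\xi_1,\xi_2)+q(x,\xi_2,\xi_1)$, so Assumption 1 holds when $\rho\le D_f/\rho_f$.

In both classes $F$ is locally Lipschitz on $L^2$, so solutions are unique. They are also global, by linearity for $\mathcal L$ and by Lemma 3 for $\mathcal P_\rho$.

**Definition 1 (Controller).** Fix $u_0$ and one of the two classes. A controller assigns to each plant $F$ in the class a real input $U^F\in L^2_{\rm loc}[0,\infty)$, with state $u^F$. We require that, for all $F,F'$ in the class and all $\tau\ge0$,

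$$F'[u^F]=F[u^F]\ \text{ for }0\le t\le\tau\quad\Longrightarrow\quad U^{F'}=U^F\ \text{ a.e. on }[0,\tau].\tag{7}$$

In that case $u^{F'}=u^F$ on $[0,\tau]$ as well.

This is a nonanticipative strategy in the spirit of [19]: plants that the record has not yet separated receive the same input. Every deterministic causal feedback with unique global closed-loop solutions satisfies (7). It may be dynamic, time-varying or discontinuous, and it may use $u_0$ and the entire past of the state.

## III. Probing Controller for Linear Plants

If $u_0=0$, we take $U\equiv0$. Assume $u_0\ne0$.

### A. Probing input

For $g\in L^2(0,1)$, define

$$\Phi_g(\tau,\omega)=\Big|\int_0^\tau g(\xi)e^{-i\omega\xi}d\xi\Big|,\qquad m_g(\omega)=\Phi_g(1,\omega)+\int_0^1\Phi_g(\tau,\omega)\,d\tau.\tag{8}$$

With $\mathcal M$ the Hardy–Littlewood maximal operator, let

$$p=\big(\mathcal M(m_{u_0}^{3/2})\big)^{2/3}.\tag{9}$$

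The function $p$ is even, bounded and positive, and $p\ge m_{u_0}$. Plancherel's theorem and the boundedness of $\mathcal M$ on $L^{4/3}$ give $\|p\|_{L^2(\mathbb R)}\le C\|u_0\|$.

Let $P\in L^2(\mathbb R)$ be the real even function with $\hat P=p$. The probing input is

$$U(t)=\gamma P(t),\qquad 0\le t\le1,\tag{10}$$

where $\gamma>0$ is a design gain.

### B. Identifier

At $t=1$ the controller selects the bounded kernel $f_1$ for which the recorded state satisfies (1) on $[0,1]$. Theorem 1 shows that there is exactly one.

### C. Control law

Let $k$ solve the backstepping equation of [4],

$$k(\xi+d,\xi)=\int_0^\xi\Big[-f_1(\sigma+d,\sigma)+\int_\sigma^{\sigma+d}k(\sigma+d,s)f_1(s,\sigma)\,ds\Big]d\sigma,\tag{11}$$

for $\xi,d\ge0$ with $\xi+d\le1$. After probing, the input is

$$U(t)=\int_0^1k(1,\xi)u(\xi,t)\,d\xi,\qquad t>1.\tag{12}$$

## IV. Main Results

**Theorem 1 (An unknown linear kernel doubles the minimal time).** There are constants $\gamma,C>0$, depending only on $D_f$, such that the following hold on $\mathcal L$.

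(a) *Identification.* For every $u_0\neq0$, the states $u(\cdot,t)$, $0\le t\le1$, produced by (10) span a dense subspace of $L^2(0,1)$. They determine $f_1$.

(b) *Stability and extinction.* The design of Section III is a controller. For every plant and every $u_0$, it gives

$$\sup_{t\ge0}\|u(\cdot,t)\|+\|U\|_{L^2(0,\infty)}\le C\|u_0\|,\qquad u(\cdot,t)=0\quad(t\ge2).\tag{13}$$

(c) *Optimality.* For every $T<2$ there is a smooth $u_0$ for which no controller achieves $u(\cdot,T)=0$ on all of $\mathcal L$.

A known plant in $\mathcal P_\rho$ can be extinguished at time 1 from any initial state (Lemma 3). The next theorem describes what is lost when the plant is unknown.

**Theorem 2 (An unknown quadratic kernel prevents extinction).** There is an absolute constant $\kappa$ with the following property. Let $0<\rho\le\frac14$ and $\|u_*\|\le1/\rho$. Then there is an initial state $u_0$ with

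$$u_0-u_*\in C_c^\infty(0,1),\qquad \|u_0-u_*\|_\infty\le\rho,$$

such that every controller on $\mathcal P_\rho$ has a plant in $\mathcal P_\rho$ whose closed-loop state satisfies (a)–(c).

(a) *No extinction.* For every $t\ge0$, $u(\cdot,t)\neq0$.

(b) *Doubly exponential lower bound.* If $\sup_t\|u(\cdot,t)\|\le2/\rho$, then

$$\|u(\cdot,t)\|\ge\rho^{\,\kappa^{t+1}},\qquad t\ge0.\tag{14}$$

(c) *No identification.* For every $\tau<\infty$, a different plant in $\mathcal P_\rho$ produces the same input and state on $[0,\tau]$.

The order of (14) is sharp:

(d) *Matching upper bound.* If $u_*=0$, then $U\equiv0$ gives, for every plant in $\mathcal P_\rho$,

$$\|u(\cdot,t)\|\le2\rho^{\,2^{\lfloor t\rfloor}},\qquad t\ge0.\tag{15}$$

In particular, whatever $D_f$ and $\rho_f$ are, no deterministic controller extinguishes all plants satisfying Assumption 1 from a common ball of initial states. This remains true if the settling time may depend on the plant and the initial state.

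## V. Completeness of the Probed Trajectory

In Sections V and VI, constants $C$ depend only on $D_f$. Write $(Kg)(x)=\int_0^xk(x,\xi)g(\xi)\,d\xi$.

**Lemma 1 (Linear backstepping, after [4]).** For a plant in $\mathcal L$, equation (11) has a solution with $|k|\le C$, and $\xi\mapsto k(\xi+d,\xi)$ is $C$-Lipschitz for a.e. $d$. The inverse $(I-K)^{-1}=I+L$ has a Volterra kernel $l$ with $|l|\le C$.

For every solution of (1), $((I-K)u)(x,t)=y(t+x)$. Here $y=w_0:=(I-K)u_0$ on $(0,1)$, and

$$y(t+1)=U(t)-\int_0^1k(1,\xi)u(\xi,t)\,d\xi=U(t)-\int_0^1l(1,\xi)y(t+\xi)\,d\xi.\tag{16}$$

*Proof.* The $j$th term of the successive-approximation series for (11) is bounded by $D_f^{j+1}d^j/j!$. This bounds $k$ and the integrand in (11), and a Neumann series bounds $l$.

For smooth data, put $w=(I-K)u$. Integration by parts gives

$$w_t-w_x=k(x,0)u(0,t)+\int_0^x\Big[k_x+k_\xi+f_1-\int_\xi^xk(x,s)f_1(s,\xi)\,ds\Big]u(\xi,t)\,d\xi .$$

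This vanishes by (11). Evaluating $w$ at $x=1$ and using $Ku=Lw$ gives (16). These identities extend to $L^2$ data by density.

For general $f_1$, take smooth kernels bounded by $D_f$ that converge to it a.e. Dominated convergence in the series gives $L^2$ convergence of $k$, $l$ and their traces at $x=1$. The solutions converge by Gronwall's inequality, so the identities pass to the limit. ∎

The difficulty in Theorem 1(a) is that $u_0$ may be rough, so a jump in $U$ need not stand out from the free response. The weight $p$ makes the probe dominate the free response at every frequency.

We use two facts about Muckenhoupt weights.

- If $0<\mathcal Mg<\infty$ a.e. and $0<\delta<1$, then $(\mathcal Mg)^\delta$ is an $A_1$ weight, with constant depending only on $\delta$ [20].
- The Hilbert transform is bounded on $L^2(p\,d\omega)$ for every $p\in A_2\supset A_1$, with norm controlled by the $A_2$ constant [21].

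Define $\|g\|_{(p)}^2=\frac1{2\pi}\int|\hat g|^2p\,d\omega$. On the Fourier side, multiplication by $\mathbf 1_{[0,1]}$ is a combination of two modulated Hilbert transforms. The two facts therefore give

$$\|\mathbf 1_{[0,1]}g\|_{(p)}\le C\|g\|_{(p)},\qquad g\in L^2(\mathbb R),\tag{17}$$

with $C$ independent of $u_0$.

**Lemma 2 (Completeness).** Let $u_0\neq0$, and apply (10) with $\gamma$ larger than a constant depending only on $D_f$. If $h\in L^2(0,1)$ is orthogonal to $u(\cdot,t)$ for all $t\in[0,1]$, then $h=0$.

*Proof.* **Step 1: A majorant for the transformed initial state.** Substituting $x=\xi+d$,

$$\int_0^\tau(Ku_0)(x)e^{-i\omega x}dx=\int_0^\tau e^{-i\omega d}\Big[\int_0^{\tau-d}k(\xi+d,\xi)u_0(\xi)e^{-i\omega\xi}d\xi\Big]\mathrm dd .$$

By Lemma 1 and integration by parts in $\xi$, the bracket has modulus at most

$$C\Phi_{u_0}(\tau-d,\omega)+C\int_0^1\Phi_{u_0}(\xi,\omega)\,d\xi .$$

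Thus $\Phi_{Ku_0}(\tau,\cdot)\le Cm_{u_0}$ for all $\tau$, and so $m_{w_0}\le Cp$.

**Step 2: A convolution identity.** On $[0,1]$, set $\eta(s)=((I+L)^*h)(1-s)$ and $\lambda(s)=l(1,1-s)$. Let $y_-$ and $y_+$ be the restrictions of $y(\cdot+1)$ to $[-1,0]$ and $[0,1]$, and put $g=\mathbf 1_{[0,1]}(\lambda*y_-)$. On $[0,1]$, the orthogonality of $h$ and equation (16) read

$$\eta*y_+=-\eta*y_-,\qquad y_++\lambda*y_+=U-g.$$

Let $\phi\in L^2(0,1)$ solve the Volterra equation $\eta=\mathbf 1_{[0,1]}(\phi+\lambda*\phi)$. Convolving the second identity with $\phi$ and using the first gives

$$\phi*U=\phi*g-\eta*y_-\qquad\text{on }[0,1].\tag{18}$$

**Step 3: Positivity.** We have $|\hat y_-|=\Phi_{w_0}(1,\cdot)$ and

$$|\hat g(\omega)|\le\int_0^1|\lambda(s)|\,\Big|\int_{1-s}^1w_0(\xi)e^{-i\omega\xi}d\xi\Big|\,ds\le Cm_{w_0}(\omega).$$

By Step 1, $|\hat y_-|+|\hat g|\le Cp$. Also $\|\eta\|_{(p)}\le C\|\phi\|_{(p)}$, by (17) and $|\hat\lambda|\le C$.

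Since $P$ is even,

$$\int_0^1\phi\,(\phi*U)\,dt=\frac\gamma2\iint\phi(t)\phi(s)P(t-s)\,ds\,dt=\frac\gamma2\|\phi\|_{(p)}^2 .$$

Pairing (18) with $\phi$ and applying Plancherel's theorem yields

$$\frac\gamma2\|\phi\|_{(p)}^2\le C\|\phi\|_{(p)}\big(\|\phi\|_{(p)}+\|\eta\|_{(p)}\big)\le C_*\|\phi\|_{(p)}^2,$$

where $C_*$ depends only on $D_f$. If $\gamma>2C_*$, then $\phi=0$, because $p>0$. Hence $\eta=0$ and $h=0$. ∎

## VI. Completing the Proof of Theorem 1

*(a)* Density is Lemma 2. The record determines $F[u]=u_t-u_x$. It therefore determines the bounded linear operator $F$ on a dense subspace, and hence its kernel.

*(b)* Condition (7) holds for $\tau\le1$ because (10) does not depend on the plant. It holds for $\tau>1$ by (a).

Equation (16) is a Volterra equation of the second kind, so $\|y\|_{L^2(0,2)}\le C\|u_0\|$. The law (12) makes $y=0$ on $(2,\infty)$. Now (13) follows from $u(\cdot,t)=(I+L)y(t+\cdot)$.

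*(c)* For $T<1$, take $F=0$ and $u_0\equiv1$.

For $1\le T<2$, put $\epsilon=(2-T)/3$. Let $\psi$ be smooth, positive on $(0,\epsilon)$ and zero elsewhere, with $\|\psi\|_\infty^2\le D_f$. Take $u_0(x)=\psi(1-x)$, and compare the kernels

$$f_1=0,\qquad f_1'(x,\xi)=\psi(1-x)\psi(\xi).$$

By (4), for $x<1-\epsilon$ the two states are $u(x,t)=v(t+x)$ and $u'(x,t)=y'(t+x)$, where

$$y'(s)=v'(s)+\int_0^s\psi(1-x)z(s-x)\,dx,\qquad z(t)=\int\psi(\xi)y'(t+\xi)\,d\xi .$$

Both $v$ and $y'$ vanish on $[0,1-\epsilon]$. So $f_1'$ exerts no force along either trajectory until time $1-2\epsilon$. By (7), $v'=v$ on $[0,2-2\epsilon]$.

Since $z=0$ on $[0,1-2\epsilon]$, we also have $y'=u_0$ on $[0,1]$. Hence $z>0$ on $(1-2\epsilon,1-\epsilon]$. It follows that $y'-v>0$ on $(2-3\epsilon,2-2\epsilon)=(T,T+\epsilon)$. Thus $u'(\cdot,T)\ne u(\cdot,T)$, and the two states cannot both vanish. ∎

## VII. Start of Proof of Theorem 2: Delay Form and Rich Signals

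From here on, $C$ denotes absolute constants.

### A. Delay form

For a real signal $y$ and a possibly complex kernel $Q$ on $\mathbb R^2$, write

$$(Z_yQ)(t)=\iint Q(\xi_1,\xi_2)\,y(t+\xi_1)\,y(t+\xi_2)\,d\xi_1d\xi_2.\tag{19}$$

**Lemma 3 (Delay form).** For a plant in $\mathcal P_\rho$ and any input, the equation

$$y(s)=v(s)+\int_0^s\big(Z_yq(x,\cdot)\big)(s-x)\,dx\tag{20}$$

has a unique $L^2$ solution on every interval $[0,S]$. The state exists globally and satisfies

$$u(x,t)=y(t+x)\quad(x\le\tfrac58),\qquad F[u](x,t)=\big(Z_yq(x,\cdot)\big)(t).$$

If $q$ is known, some input gives $u(\cdot,t)=0$ for all $t\ge1$.

*Proof.* By (6), the integral in (20) involves only the values of $y$ on $[0,s-\frac18]$. So (20) is solved uniquely in steps of length $\frac18$.

Define $u$ by (4), using the force $(Z_yq(x,\cdot))(t)$. Then

$$u(x,t)=y(t+x)-\int_0^x\big(Z_yq(z,\cdot)\big)(t+x-z)\,dz .$$

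This equals $y(t+x)$ for $x\le\frac58$, so the force is indeed $F[u]$.

If $q$ is known, solve (20) on $[0,1]$, set $y=0$ on $(1,\infty)$, and read the input from (20). The last display then vanishes for $t\ge1$. ∎

### B. Weighted norms

Let $W(\omega)=\exp\big(\log^2(e+|\omega|)\big)$. The function $\log^2(e+x)$ is increasing and concave for $x\geq0$. Hence, for $m\ge0$,

$$W(\omega+\omega')\le W(\omega)W(\omega'),\qquad|\omega|\le W(\omega),\qquad|\omega|^m\le e^{m^2/4}W(\omega).\tag{21}$$

Given $a\ge2$, write $\mu(\omega)=|\omega/a|^{1/2}$. The quantity $\log W$ is bounded both by $C+C|\omega|^{1/10}$ and by $Ca+C\mu^{1/2}$. Young's inequality then gives, for $r\ge0$,

$$W(\omega)^r\le e^{C(r+a)^2}\min\big\{e^{|\omega|^{1/5}},\,e^{\mu(\omega)/2}\big\}.\tag{22}$$

For functions $g$ on $\mathbb R$ and kernels $Q$ on $\mathbb R^2$, set

$$[g]_r=\frac1{2\pi}\int|\hat g|\,W^r,\qquad[Q]_r=\frac1{4\pi^2}\iint|\hat Q|\;W(|\omega_1|+|\omega_2|)\,W(\omega_1+\omega_2)^r.$$

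Let $X_r$ be the Banach space of functions with $[g]_r<\infty$. Fourier inversion and (21) give

$$\|g\|_\infty\le[g]_0,\qquad\|\partial^\alpha Q\|_\infty\le e^{|\alpha|^2/4}[Q]_0,\qquad[Z_yQ]_r\le\|y\|_{L^1}^2[Q]_r.\tag{23}$$

For kernels, the index $r$ measures smoothness only along the diagonal. This keeps the losses of regularity below additive in $r$, which is needed for the rate (14).

### C. Rich signals

**Definition 2 (Richness).** A real signal $y\in L^1_{\rm loc}[0,\infty)$ is *$(T,b,a)$-rich* if there is a linear map $R$, from $X_a$ to kernels supported in $[0,b]^2$, such that

$$Z_yRg=g\ \text{ on }(0,T),\qquad[Rg]_r\le e^{(r+a)^3}[g]_{r+a}\quad(r\ge0).\tag{24}$$

Along a rich signal, a quadratic kernel can produce any sufficiently smooth force, including one that vanishes up to a chosen time.

Richness depends only on the values of $y$ on $[0,T+b]$, and it persists when $a$ is increased. Every signal is $(0,0,a)$-rich, with $R=0$.

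## VIII. Enrichment by Intermodulation

Two tones passed through a quadratic kernel produce their difference frequency, a fact long used to measure Volterra kernels [18]. Arbitrarily many pairs of tones share one difference frequency. We show that these pairs can be combined to cancel whatever the controller contributes at that frequency.

The counting step is the pigeonhole argument familiar from Siegel's lemma. Fix $a\ge2$. Let $\mathcal K$ be the set of continuous functions supported in $[-2a,2a]$ whose Fourier transforms satisfy $|\hat V|\le e^{-2\mu}$. This set is absolutely convex.

**Lemma 4 (Saturation).** Let $M\ge1$ and $V_1,\dots,V_N\in M\mathcal K$. Suppose $N^{1/4}\ge C_1(a^2+\log M)$, where $C_1$ is a large absolute constant. Then some $V_j$ lies within $e^{-N^{1/4}}$, in the supremum norm, of the set

$$\mathcal C_j=\Big\{\sum_{m<j}\gamma_mV_m:\ \gamma_m\in\mathbb C,\ |\gamma_m|\le1\Big\}.$$

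*Proof.* Suppose not, and consider the $2^N$ subset sums of the $V_j$. By looking at the largest index in which two subsets differ, we see that their sums are more than $e^{-N^{1/4}}$ apart. Dividing by $NM$ gives $2^N$ elements of $\mathcal K$ that are more than $\epsilon=e^{-3N^{1/4}}$ apart.

On $[-2a,2a]$, the $m$th Fourier coefficient of an element of $\mathcal K$ has modulus at most $e^{-2\sqrt{|m|}/a}$. The terms with $|m|>D:=\lceil25a^2N^{1/2}\rceil$ therefore sum to at most $Ca^2e^{-5N^{1/4}}\le\epsilon/4$.

Sort each remaining coefficient into cells of diameter $\epsilon/(4D+2)$. Two elements with the same cells differ by at most $\epsilon$. Hence

$$2^N\le(CD/\epsilon)^{4D+2}\le\exp(Ca^2N^{3/4}),$$

which is false when $C_1$ is large. ∎

Fix once and for all an even function $\varphi\in C_c^\infty(-1,1)$ with

$$\varphi\ge0,\qquad\varphi(0)>0,\qquad\int\varphi=1,\qquad|\hat\varphi(\omega)|\le Ce^{-|\omega|^{2/3}}.$$

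A Gevrey bump of order less than $3/2$ will do [22, §1.3].

**Lemma 5 (Enrichment).** There is an absolute constant $\Lambda\ge2$ with the following property. Let $a\ge2$, $0\le T<T'\le a$, $b\ge0$ and $b+1/a\le b'\le\frac12$. Suppose $y$ is $(T,b,a)$-rich and $\|y\|_{L^1(0,T'+b')}\le e^{a^3}$.

Then there is a real function $n\in C_c^\infty(T+b,\,T'+b'+\frac18)$ such that

$$[n]_{a+1}\le e^{-3a^3}\qquad\text{and}\qquad y+n\ \text{ is }(T',b',\Lambda a)\text{-rich}.\tag{25}$$

*Proof.* Replace $y$ by its restriction to $[0,T'+b']$.

Put $N_0=\lceil a^\ell\rceil$, where $\ell$ is a large absolute constant. Constants $C$ do not depend on $\ell$, while $C_\ell$ may. If $N>N_0$, then $a\le N^{1/\ell}$ and $N\ge2^\ell$. So for each fixed $C$, once $\ell$ is large,

$$e^{Ca^3}W(N)^{Ca}\le e^{N^{1/5}},\qquad N>N_0.\tag{26}$$

**Step 1: Cutoffs and envelopes.** Let $d=1/(8a)$ and $\varphi_d=d^{-1}\varphi(\cdot/d)$. Define

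$$h=\varphi_d(\cdot-b'+d),\qquad\theta=\varphi_d*\mathbf 1_{[T+b+d,\,T'+b'+d]},\qquad\zeta=\varphi*\mathbf 1_{[-1,a+1]}.$$

These functions have the following properties.

- $h$ has integral 1 and is supported in $(b+6d,b')$.
- $\theta$ is supported in $(T+b,\,T'+b'+\frac18)$ and equals 1 on $[T+b+2d,\,T'+b']$.
- $\zeta$ is supported in $[-2a,2a]$ and equals 1 on $[0,a]$.

Their Fourier transforms are bounded by $Ca\,e^{-4\mu}$. By (22), their $X_r$ norms are at most $e^{C(r+a)^2}$.

For a signal $\tilde y$, define

$$(A_\omega\tilde y)(t)=\int h(s-t)\,e^{-i\omega s}\,\tilde y(s)\,ds .$$

Its Fourier transform at $\lambda$ is $\hat h(-\lambda)\hat{\tilde y}(\lambda+\omega)$.

Every signal $\tilde y$ used below is supported in $[0,a+1]$ and has $L^1$ norm at most $2e^{a^3}$. Since $\mu$ is subadditive, there is $M=e^{Ca^3}$ such that, for all real $\omega,\omega'$,

$$\|A_\omega\tilde y\|_\infty\le M,\qquad A_\omega\tilde y\cdot A_{\omega'}\tilde y\in M\mathcal K,\qquad\|A_\omega\theta\|_\infty\le Ca^3e^{-2\mu(\omega)}.\tag{27}$$

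The function $\chi=(A_0\theta)^2$ belongs to $M\mathcal K$ and equals 1 on $[T,T']$.

**Step 2: The tones.** Enumerate the lattice $\frac\pi{2a}\mathbb Z$ as $(\nu_N)_{N>N_0}$, in order of nondecreasing modulus. Then $|\nu_N|\le N$ and $e+N\le2N_0(e+|\nu_N|)$. Consequently

$$W(N)\le e^{C_\ell a}\,W(\nu_N)^2.\tag{28}$$

Assign to $\nu_N$ the block of indices $B_N=\{N^2+1,\dots,N^2+N\}$. For $j\in B_N$, define

$$\omega_j=j^2+\nu_N,\qquad\omega_j'=j^2,\qquad c_N=\frac{e^{-3a^3}}{[\theta]_{a+1}\,W(N)^{50a}},$$

$$n_j(s)=2c_N\,\theta(s)\operatorname{Re}\big(z_je^{i\omega_js}+z_j'e^{i\omega_j's}\big).$$

The phases $z_j,z_j'\in\{\pm1,\pm i\}$ are chosen in Step 3. Let $n$ be the sum of the $n_j$ over all blocks.

We have $W(\omega_j+\omega_j')\le W(N)^{25}$. Whatever the phases are,

$$\sum_j[n_j]_{a+1}\le4e^{-3a^3}\sum_{N>N_0}N\,W(N)^{25-25a}\le e^{-3a^3}.$$

This proves the bound in (25). It also gives the $L^1$ bound of Step 1 for $y$ plus any partial sum of the tones.

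For $j\in B_N$, introduce the kernel and the envelope

$$Q_j(\xi)=h(\xi_1)h(\xi_2)\,e^{-i\omega_j\xi_1+i\omega_j'\xi_2},\qquad V_j[\tilde y]=A_{\omega_j}\tilde y\cdot A_{-\omega_j'}\tilde y.$$

By (19) and (21),

$$Z_{\tilde y}Q_j=e^{i\nu_Nt}\,V_j[\tilde y],\qquad[Q_j]_r\le[h]_{r+1}^2\,W(N)^{25}\,W(\nu_N)^r.\tag{29}$$

**Step 3: Choice of the phases.** Proceed through the indices in increasing order, and write

$$V_j^\circ=V_j\Big[y+\sum_{m\le j}n_m\Big].$$

Given the earlier phases, there are 16 candidates for $V_j^\circ$. Choose the one farthest, in the supremum norm, from the set

$$\mathcal C_j=\Big\{\sum_{m\in B_N,\ m<j}\gamma_mV_m^\circ:\ |\gamma_m|\le1\Big\}.$$

By (27) and Lemma 4, each block $B_N$ contains an index $j$ at which the chosen candidate lies within $e^{-N^{1/4}}$ of $\mathcal C_j$. Since it was the farthest, all 16 candidates lie within that distance. So does their average with weights $\bar z_jz_j'$, because $\mathcal C_j$ is absolutely convex.

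The envelope $V_j^\circ$ is a polynomial of degree two in $z_j,\bar z_j,z_j',\bar z_j'$. The weighted average extracts the coefficient of $z_j\bar z_j'$:

$$\frac1{16}\sum_{z_j,z_j'}\bar z_jz_j'\,V_j^\circ=c_N^2\big(\chi+|A_{\omega_j+\omega_j'}\theta|^2\big).$$

The right-hand side does not involve $y$. By (27), there are therefore coefficients $|\gamma_m|\le1$ with

$$\Big\|\sum_{m\in B_N}\gamma_mV_m^\circ-c_N^2\chi\Big\|_\infty\le e^{-N^{1/4}}+Ca^6e^{-N/\sqrt a}.\tag{30}$$

**Step 4: Approximate synthesis of one frequency.** We first show that later tones barely affect an envelope. If $m>j$, each of $\pm\omega_m,\pm\omega_m'$ differs from each of $\pm\omega_j,\pm\omega_j'$ by at least $2m-1-2\sqrt m\ge m$. For $j\in B_N$, (27) then gives

$$\|V_j[y+n]-V_j^\circ\|_\infty\le CMa^3\sum_{m>N^2}e^{-2\sqrt{m/a}}\le e^{Ca^3-N/\sqrt a}.\tag{31}$$

Write $Z=Z_{y+n}$ and $\Gamma_N=c_N^{-2}\sum_{m\in B_N}\gamma_mQ_m$. By (29),

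$$Z\Gamma_N=e^{i\nu_Nt}(\chi+\varepsilon_N),\qquad\varepsilon_N:=c_N^{-2}\sum_{m\in B_N}\gamma_mV_m[y+n]-\chi.\tag{32}$$

Note that $c_N^{-2}\le e^{Ca^3}W(N)^{100a}$. We bound $\hat\varepsilon_N$ in two ways, using (26) each time.

- Estimates (30) and (31), together with the support of $\varepsilon_N$, give $|\hat\varepsilon_N|\le e^{N^{1/5}-N^{1/4}}$.
- The inclusion $\varepsilon_N\in(N+1)Mc_N^{-2}\mathcal K$ gives $|\hat\varepsilon_N|\le e^{N^{1/5}-2\mu}$.

For large $\ell$, the geometric mean of these bounds is at most $e^{-2N^{1/5}-\mu}$. By (21) and (22),

$$[e^{i\nu_Nt}\varepsilon_N]_r\le e^{C(r+a)^2-N^{1/5}},\qquad r\ge0.\tag{33}$$

By (28) and (29),

$$[\Gamma_N]_r\le e^{Ca(r+a)^2}W(N)^{100a+26}\,W(\nu_N)^r\le e^{C_\ell a(r+a)^2}\,W(\nu_N)^{r+230a}.\tag{34}$$

**Step 5: Approximate synthesis of a function.** For $g\in X_0$, let $g_N=\frac1{4a}\widehat{\zeta g}(\nu_N)$. These are the Fourier coefficients of $\zeta g$ on $[-2a,2a]$.

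By (22), $\sum_N|\hat\zeta(\nu_N-\omega)|\,W(\nu_N-\omega)^r\le e^{C(r+a)^2}$, uniformly in $\omega$. Hence

$$\sum_N|g_N|\,W(\nu_N)^r\le e^{C(r+a)^2}[g]_r,\qquad g=\sum_Ng_Ne^{i\nu_Nt}\ \text{ on }[0,a].$$

Define

$$Sg=\sum_Ng_N\Gamma_N,\qquad Eg=\sum_Ng_Ne^{i\nu_Nt}\varepsilon_N.$$

By (33) and (34),

$$[Sg]_r\le e^{C_\ell a(r+a)^2}[g]_{r+230a},\qquad[Eg]_r\le e^{C(r+a)^2-N_0^{1/5}}[g]_0.\tag{35}$$

For $g\in X_{230a}$, the kernel $Sg$ is supported in $[0,b']^2$, and (32) gives

$$ZSg=\chi g+Eg\qquad\text{on }[0,a].\tag{36}$$

**Step 6: Exact synthesis.** Let $R$ be the map in (24) for $y$, and put $G=I-ZR$. By (23),

$$[Gg]_r\le e^{3a^3+(r+a)^3}[g]_{r+a}.\tag{37}$$

Since $n=0$ on $[0,T+b]$, we have $Gg=0$ on $(0,T)$. Since $\chi=1$ on $[T,T']$, it follows that $\chi\,Gg=Gg$ on $(0,T')$. By (36), for $g\in X_{231a}$,

$$Z(R+SG)g=(I+EG)g\qquad\text{on }(0,T').\tag{38}$$

By (35) and (37), $[EGg]_r\le e^{C(r+a)^2+4a^3-N_0^{1/5}}[g]_a$. Now fix $\ell$ large enough for the previous steps and for $\|EG\|_{X_a\to X_a}\le\frac12$.

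Then $J=(I+EG)^{-1}$ exists on $X_a$ and has norm at most 2. The identity $J=I-EGJ$ gives

$$[Jg]_r\le e^{Ca(r+a)^2}[g]_r,\qquad r\ge a.$$

Set $R'=(R+SG)J$. Its values are supported in $[0,b']^2$, and $ZR'g=g$ on $(0,T')$ by (38). Combining the bounds on $R$, $S$, $G$ and $J$,

$$[R'g]_r\le\exp\big((r+231a)^3+C_2\,a(r+a)^2\big)\,[g]_{r+231a},$$

with an absolute constant $C_2$. For $\Lambda=231+C_2$, the right-hand side is at most $e^{(r+\Lambda a)^3}[g]_{r+\Lambda a}$. Thus $y+n$ is $(T',b',\Lambda a)$-rich. ∎

## IX. Completing the Proof of Theorem 2

The construction alternates two moves. Richness lets us change the kernel without changing the past record. The change injects the tones of Lemma 5, which prolong the richness before the controller's response can arrive.

For $k\ge1$, set

$$T_k=\frac{k+3}8,\qquad b_k=\frac12-2^{-k-1},\qquad s_k=T_k+b_k,\qquad t_k=s_k-\frac34.$$

These numbers satisfy

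$$0\le t_k\le T_k,\qquad s_{k+1}\le t_k+1,\qquad s_{k+1}-\tfrac58\le T_k.\tag{39}$$

Let $\beta$ be a rescaled translate of $\varphi$, supported in $[\frac58,\frac34]$, with $\int\beta=1$.

**Step 1: The initial state.** Let $a_0=C_0(\log(1/\rho))^{1/3}$, where $C_0\ge4$ is a large absolute constant. Apply Lemma 5 to $u_*$ with $(T,b)=(0,0)$, $(T',b')=(T_1,b_1)$ and $a=a_0$. This gives $n^0\in C_c^\infty(0,\frac78)$ with $\|n^0\|_\infty\le\rho$.

The state $u_0=u_*+n^0$ is $(T_1,b_1,\Lambda a_0)$-rich. It does not depend on the controller.

**Step 2: One change of the plant.** Fix a controller. We construct kernels $q^k\in\mathcal P_{\rho/2}$, with $q^k(x,\cdot)$ supported in $[0,b_k]^2$, whose closed-loop signals $y^k$ from Lemma 3 are $(T_k,b_k,\Lambda a_{k-1})$-rich. We start with $q^1=0$, for which $y^1=u_0$ on $[0,1]$.

Given $q^k$, put

$$a_k=\max\Big\{\Lambda a_{k-1},\ \log^{1/3}\big(1+\|y^k\|_{L^1(0,s_{k+1})}\big)\Big\}.\tag{40}$$

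Then $a_k\ge2^ka_0\ge2^{k+2}$, so $a_k\geq T_{k+1}$ and $b_{k+1}-b_k\ge1/a_k$. Lemma 5 provides a function $n^k$, vanishing on $(-\infty,s_k]$, such that $y^k+n^k$ is $(T_{k+1},b_{k+1},\Lambda a_k)$-rich.

Let $R_k$ be the map in (24) for $y^k$, with parameters $(T_k,b_k,a_k)$. Define

$$\Delta_k(x,\cdot)=\beta(x)\operatorname{Re}R_k\big(n^k(\cdot+x)\big),\qquad q^{k+1}=q^k+\Delta_k.\tag{41}$$

By (21), the map $x\mapsto n^k(\cdot+x)$ is smooth into $X_{a_k}$. Its $j$th derivative has norm at most $e^{j^2/4}[n^k]_{a_k+1}$. Leibniz's rule and (23)–(25) give

$$\|\partial^\alpha\Delta_k\|_\infty\le2^{|\alpha|}e^{|\alpha|^2/4}\,[\beta]_1\,e^{-2a_k^3}\le2^{-k-1}\rho\,e^{|\alpha|^2},\tag{42}$$

provided $C_0$ is large. Thus $q^{k+1}\in\mathcal P_{\rho/2}$.

**Step 3: The controller responds too late.** Along the old trajectory, the added force is

$$\big(Z_{y^k}\Delta_k(x,\cdot)\big)(t)=\beta(x)\,n^k(t+x),\qquad0\le t\le T_k.\tag{43}$$

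It vanishes for $t\le t_k$. By (7), the inputs for $q^k$ and $q^{k+1}$ agree on $[0,t_k]$. By (39), the corresponding functions $v$ agree on $[0,s_{k+1}]$.

We claim that

$$y^{k+1}=y^k+n^k\qquad\text{on }[0,s_{k+1}].\tag{44}$$

Insert $y^k+n^k$ into the right-hand side of (20) for $q^{k+1}$, at a time $s\le s_{k+1}$. By (39), only times $s-x\le T_k$ occur in the integral. The kernels are supported in $[0,b_k]^2$, so they read the signal only on $[0,s_k]$, where $n^k=0$. By (43), the right-hand side equals

$$y^k(s)+n^k(s)\int_0^s\beta(x)\,dx=y^k(s)+n^k(s).$$

The last equality holds because $n^k(s)=0$ for $s\le\frac34$. Uniqueness in Lemma 3 proves (44). Hence $y^{k+1}$ has the required richness, and the induction continues.

**Step 4: The limit plant.** By (42), $q=\sum_k\Delta_k$ belongs to $\mathcal P_{\rho/2}$. Let $u$ and $y$ be its closed-loop state and signal. The controller need not be continuous, so we identify $y$ through (7).

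For $j\ge k$, (44) gives $y^j=y^k$ on $[0,s_k]$. If $t\le t_k$, then $[t,t+\frac12]\subset[0,s_k]$. Therefore

$$\big(Z_{y^k}\Delta_j(x,\cdot)\big)(t)=\big(Z_{y^j}\Delta_j(x,\cdot)\big)(t)=0,\qquad j\ge k .$$

So $q$ and $q^k$ exert the same force along the trajectory of $q^k$ up to time $t_k$. By (7), $y=y^k$ on $[0,t_k]$.

This holds for every index, and $t_k\to\infty$. Since $y^j=y^k$ on $[0,s_k]$ for $j\geq k$, we conclude that $y=y^k$ on $[0,s_k]$. Thus $y$ is $(T_k,b_k,a_k)$-rich, with the map $R_k$, for every $k$.

**Step 5: Parts (a) and (b).** Given $t\ge0$, choose $1\le k\le8t+1$ with $T_k\ge t$. Let $g=\varphi(\cdot-t)/\varphi(0)$, so that $g(t)=1$ and $[g]_{a_k}\le e^{Ca_k^2}$. By continuity, the identity in (24) holds on $[0,T_k]$. With Lemma 3 and (23),

$$1=(Z_yR_kg)(t)\le\|R_kg\|_\infty\,\|u(\cdot,t)\|^2\le e^{Ca_k^3}\,\|u(\cdot,t)\|^2.\tag{45}$$

This proves (a).

Now suppose $\sup_t\|u(\cdot,t)\|\le2/\rho$. Then $y$ has $L^1$ norm at most $2/\rho$ on every interval of length $\frac12$. On $[0,s_{k+1}]$ we have $y^k=y-n^k$, so

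$$1+\|y^k\|_{L^1(0,s_{k+1})}\le2+2(k+3)/\rho\le\exp\big((\Lambda^ka_0)^3\big).$$

By (40), $a_k=\Lambda^ka_0$ for all $k$. Then (45) gives

$$\|u(\cdot,t)\|\ge\exp\big(-CC_0^3\,\Lambda^{24t+3}\log(1/\rho)\big),$$

which implies (14) with an absolute constant $\kappa$.

**Step 6: Part (c).** Choose $k$ with $T_k>\tau+2$, and let $g=\varphi(\cdot-\tau-1)$. For small $\epsilon\ne0$, the kernel $q+\epsilon\,\beta(x)\operatorname{Re}R_kg$ belongs to $\mathcal P_\rho$.

Along $u$, its force differs from that of $q$ by $\epsilon\beta(x)g(t)$ for $t\le T_k$. This difference is nonzero at $t=\tau+1$, so the plants are distinct. It vanishes for $t\le\tau$, so (7) gives (c).

**Step 7: Part (d).** On $\mathcal P_\rho$ we have $|F[u]|\le\frac12\|u\|^2$. For $U\equiv0$ and $\|u_0\|\le\rho$, equation (4) gives

$$\|u(\cdot,t)\|\le\rho\,\mathbf 1_{t<1}+\frac12\int_{\max(0,t-1)}^t\|u(\cdot,s)\|^2\,ds.$$

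Since $\rho+2\rho^2<2\rho$, a continuity argument yields $\|u(\cdot,t)\|\le2\rho$ for all $t$. The numbers $m_j=\sup_{t\ge j}\|u(\cdot,t)\|$ then satisfy $m_0\le2\rho$ and $m_{j+1}\le m_j^2/2$. Hence $m_j\le2\rho^{2^j}$, which is (15). ∎

## X. Conclusions

Under noise-free full-state measurement, an unknown linear kernel of known size costs exactly one extra transport time. An unknown quadratic kernel rules out guaranteed extinction for every deterministic controller. In the worst case, and under an overshoot bound, learning that kernel can improve on the zero input only in the constants of a doubly exponential rate. Additional probing therefore cannot give the adaptive scheme of [1] a finite-time guarantee on its plant class.

The identification in Theorem 1 uses exact data, and we make no claim about its robustness to noise. Theorem 2 does not address randomized controllers or classes of real-analytic kernels. The best value of $\kappa$ is also left open.
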